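# A threshold for observing entropy production in sparse, noisy records of the disordered asymmetric Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy production of the asymmetric Sherrington–Kirkpatrick model is known exactly and has been proposed as a benchmark for estimators that use coarse-grained data. We ask how much of it such data can show. We treat synchronous updates in the zero-field disordered phase, with $fN$ binary readings per step and a fixed positive error rate. The limit $N\to\infty$ is taken first, and the results hold to leading order in small $f$, uniformly in temperature.

Let $R$ be the capacity of the readings and $h$ the entropy rate, both per spin. If $R\le h$, every coupling-independent partition of the state space into equal cells gives a record with irreversibility $o(f)$ per spin and step. So does the best set of $fN$ spins chosen with knowledge of the couplings. A random scan of the spins obeys the same limit and attains the threshold: its irreversibility is at least $R-h-o(f)$. After conditioning on the mean-field histogram of local fields, we obtain the whole curve for the scan. It reduces to $(R^2-h^2)_+/2h$ when $f\to0$ at fixed $R/h$ and the error rate then tends to zero.

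## Introduction

A system held away from equilibrium produces trajectories that are more probable than their time reversals. Experiments on large systems see only a small part of each trajectory. The relative entropy between a record and its reversal bounds the entropy production from below [1], and this quantity has been estimated from brain imaging data [2]. Coarse-graining can, however, hide much of the dissipation [3, 4].

Aguilera, Igarashi and Shimazaki [5] computed the entropy rate and entropy production of the asymmetric Sherrington–Kirkpatrick (SK) model. They found the largest entropy production in a disordered, quasi-deterministic regime where the entropy rate is small. They also suggested using the solution to test coarse-graining methods. This raises a question that their calculation leaves open: when does a coarse-grained record of the model retain its irreversibility?

Earlier work addresses neighbouring questions. The estimator of [6] recovers the entropy production numerically from observations of all spins. The error in inferring hidden spins was computed by the replica method in [7]. In tree models of chaos, state estimation has a transition when the information gained per step equals the rate at which uncertainty grows [8, 9]. Our threshold has the same form as this last one. Those inference problems concern the likelihood of data that the model generated. Entropy production also requires the likelihood of the *reversed* data. That likelihood sums over all trajectories, including atypical ones, and they share their couplings with the true trajectory.

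Here we bound this likelihood from both sides for sparse, noisy records of the synchronous, zero-field disordered phase. A broad class of coarse-grainings shows no irreversibility at leading order until its capacity exceeds the entropy rate, and a random scan shows it as soon as the threshold is passed. The proofs adapt soft covering [10], fractional moments [11] and the classical recursion for the overlap of two trajectories [12]. The main additional step is a large-deviation bound showing that one trajectory cannot follow another backwards in time.

We first define the model and its records. We then state the general limit, the results for the scan, and a bound for fixed electrodes. The proofs are in four Supplementary Notes.

## Results

### The model and its mean-field solution

Let $J_{ij}=J_0/N+G_{ij}$, with independent $G_{ij}\sim\mathcal N(0,1/N)$. The width of the couplings is absorbed into $\beta>0$. The initial state $s_0$ is uniform on $\{\pm1\}^N$, and

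$$
P_\beta(s_t\mid s_{t-1})=\prod_i\frac{\exp[\beta s_{i,t}(Js_{t-1})_i]}{2\cosh[\beta(Js_{t-1})_i]},\qquad t=1,\dots,T .
$$

Write $\mathrm Dz$ for the standard Gaussian measure. We work in the disordered phase, including its boundary: $|J_0|\beta\int\mathrm Dz\,\mathrm{sech}^2\beta z\le1$. There the entropy rate and entropy production per spin are [5]

$$
h(\beta)=\int\mathrm Dz\,[\log 2\cosh\beta z-\beta z\tanh\beta z],\qquad
\sigma=\beta^2\int\mathrm Dz\,\mathrm{sech}^2\beta z .
$$

The function $h$ decreases from $\log2$ to $0$. As $\beta\to\infty$,

$$
h\sim\frac a\beta,\quad a=\frac{\pi^2}{6\sqrt{2\pi}},\qquad \sigma\sim\sqrt{2/\pi}\,\beta .
$$

### Coarse-grained records

At each time $t=1,\dots,T$, an observer takes $k=\lfloor fN\rfloor$ binary readings. Each is flipped independently with probability $p\in(0,1/2)$. We consider two kinds of observer.

- A **balanced coarse-graining** reads $\phi(s_t)$, where all fibres of $\phi:\{\pm1\}^N\to\{\pm1\}^k$ have equal size. Examples are $k$ fixed spins, or the majorities or parities of $k$ disjoint groups of odd size.
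- The **random scan** reads $k$ spins drawn uniformly with replacement, afresh at each step. Their labels are part of the record.

Let $H$ denote binary entropy and $D$ relative entropy. Set

$$
\kappa=1-2p,\qquad \lambda=\log\frac{1-p}{p},\qquad c(p)=\log2-H(p),\qquad R=f\,c(p).
$$

Thus $R$ is the capacity of the readings per spin and step. Let $Y$ be the record, $Y^{\rm rev}$ its time reversal, and $\mathbb P_J$ the law of $Y$ given the couplings. The observed entropy production is

$$
\sigma_{\rm obs}=\frac1{NT}\,\mathbb E\log\frac{\mathbb P_J(Y)}{\mathbb P_J(Y^{\rm rev})},
$$

where $\mathbb E$ also averages over $J$. This quantity includes correlations of all orders and at all lags.

As in [5], we let $N\to\infty$ and then $T\to\infty$. Upper bounds refer to the iterated limit superior, and lower bounds to the iterated limit inferior. The theorems hold for every $\beta$ and all $f\le f_0$. The constants $f_0$, $C$ and $c_*$ depend only on $p$.

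### A limit for every balanced coarse-graining

**Theorem 1.** *Fix a list of at most $(e/f)^{fN}$ balanced maps, independently of $J$. Let $\phi$ be chosen from the list by any rule, which may depend on $J$. Then*

$$
\sigma_{\rm obs}\le\frac{\lambda}{c(p)}\,(R-h)_+ + Cf^{11/10}\sqrt{\log(1/f)} .
$$

The list can contain every set of $k$ spins, so the bound covers electrodes placed with full knowledge of the network.

Counting recorded pairs would suggest that a share $f^2$ of $\sigma$ is visible. When $\beta f$ is of order one, that share is of order $f$. Theorem 1 shows that for $R\le h$ only a vanishing part of it appears.

### Observed entropy production of the random scan

For $0<\theta\le1$ and $b>0$, define

$$
p_\theta=\frac{p^\theta}{p^\theta+(1-p)^\theta},\qquad
d(b,\beta)=\int\mathrm Dz\left[\log\frac{\cosh\beta z}{\cosh bz}-(\beta-b)z\tanh bz\right].
$$

Here $d$ is the relative entropy rate per spin of $P_b$ with respect to $P_\beta$. If $R\le h$, put $K=0$. If $R>h$, monotonicity gives a unique $\theta\in(0,1)$ with $h(\theta\beta)=f\,c(p_\theta)$, and we put

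$$
K=d(\theta\beta,\beta)+f\,D(p_\theta\|p).
$$

Let $\mathcal G$ be the set of trajectories whose local fields have the mean-field histogram. Precisely, for each $t<T$ the empirical law of $((Js_t)_i)_i$ must be within Wasserstein-1 distance $N^{-1/4}$ of $\mathrm Dz$. The probability of $\mathcal G$ tends to one. Let $\sigma^\circ_{\rm obs}$ be the observed entropy production of the dynamics conditioned on $\mathcal G$. For the vanishing fraction of couplings with $P_\beta(\mathcal G)<1/2$, we omit the conditioning.

**Theorem 2.** *For the random scan, with $\varepsilon=Cf^{27/26}$,*

$$
(R-h)_+-\varepsilon\ \le\ \sigma_{\rm obs}\ \le\ (R-h)_++K+\varepsilon .
$$

*The conditioned dynamics attains the upper bound:*

$$
\left|\sigma^\circ_{\rm obs}-(R-h)_+-K\right|\le\varepsilon .
$$

The term $(R-h)_+$ measures how much more likely the forward record is than coin tosses. The term $K$ is the cost of producing the reversed record. To produce it, the network and the read-out noise must both behave as if heated by a factor $1/\theta$, so that the entropy rate again matches the capacity.

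### The quasi-deterministic regime

The scan has its threshold at $f_c=h/c(p)$. For large $\beta$ and small $p$, this is about $0.947/\beta$.

Let $f\to0$ with $R/h\to r\in(0,\infty)$. The integrals of $\log(1+e^{-2u})$ and of $u(1-\tanh u)$ over $u>0$ both equal $\pi^2/24$. It follows that $d(\theta\beta,\beta)/h\to(1/\theta-1)^2/2$. For $r>1$, Theorem 2 therefore gives

$$
\frac{\sigma^\circ_{\rm obs}}h\to r-1+\frac12\Big(\frac1\theta-1\Big)^2+\frac{r\,D(p_\theta\|p)}{c(p)},
\qquad\text{where } r\,\theta\,c(p_\theta)=c(p).
$$

As $p\to0$, we have $\theta\to1/r$, and this expression tends to $(r^2-1)/2$. Without conditioning, and for every $p$, we obtain (Supplementary Notes 3 and 4)

$$
(r-1)_+-o(1)\le\frac{\sigma_{\rm obs}}h\le\frac{(r^2-1)_+}{2}+o(1). \tag{1}
$$

Both bounds vanish up to $r=1$ and leave zero with slope one.

### Fixed electrodes

A fixed set of spins attains the threshold of Theorem 1 within a constant factor.

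**Theorem 3.** *There is $c_*>0$ such that, if $\phi$ reads a set of $k$ spins chosen independently of $J$, then $\sigma_{\rm obs}\ge c_*f-h$.*

## Discussion

The entropy rate computed in [5] sets the recording capacity at which the model's entropy production becomes visible at order $f$. This separates the two routes to large dissipation described there. At a critical point with a given finite $\beta$, the entropy rate is positive, and the records considered here show only $o(f)$. In the quasi-deterministic regime, a scan of fixed small density shows irreversibility of order $f$ once cooling has brought $h$ well below $R$. An estimator that reports almost no irreversibility below the threshold may thus be describing its data correctly.

Several questions remain. We have not identified the order of $\sigma_{\rm obs}$ below the threshold, and our upper bounds need positive read-out noise. For fixed electrodes the threshold is located only within a constant factor. For the unconditioned scan we know its position and initial slope, but rare trajectories outside $\mathcal G$ could lower the rest of the curve.

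## References

1. É. Roldán and J. M. R. Parrondo, *Phys. Rev. Lett.* **105**, 150607 (2010).
2. C. W. Lynn et al., *PNAS* **118**, e2109889118 (2021).
3. M. Esposito, *Phys. Rev. E* **85**, 041125 (2012).
4. Q. Yu, D. Zhang and Y. Tu, *Phys. Rev. Lett.* **126**, 080601 (2021).
5. M. Aguilera, M. Igarashi and H. Shimazaki, *Nat. Commun.* **14**, 3685 (2023); arXiv:2205.09886.
6. M. Aguilera, S. Ito and A. Kolchinsky, arXiv:2505.10444.
7. L. Bachschmid-Romano and M. Opper, arXiv:1405.4164.
8. S. W. P. Kim and A. Lamacraft, arXiv:2404.07263.
9. F. Gerbino, G. Giachetti, P. Le Doussal and A. De Luca, arXiv:2501.00547.
10. T. S. Han and S. Verdú, *IEEE Trans. Inf. Theory* **39**, 752 (1993).
11. R. G. Gallager, *IEEE Trans. Inf. Theory* **11**, 3 (1965).
12. B. Derrida, *J. Phys. A* **20**, L721 (1987).
13. K. Marton, *IEEE Trans. Inf. Theory* **32**, 445 (1986).
14. W.-K. Chen, N. Dafnis and G. Paouris, *Adv. Math.* **280**, 643 (2015).
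15. G. Ben Arous and A. Guionnet, *Probab. Theory Relat. Fields* **102**, 455 (1995).

# Supplementary Information

## Supplementary Note 1: The configurational average

Write $\langle x,x'\rangle_S=|S|^{-1}\sum_{i\in S}x_ix'_i$, with norm $\|\cdot\|_S$. We drop $S$ when it contains all sites. In these Notes, $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ with all other parameters fixed. An event is *typical* if its probability tends to one. The constant $C$ may change from line to line.

We use three known inequalities.

- **Transport [13].** If $\nu$ is a product law on $n$ coordinates, any law $\mu$ can be coupled to it with at most $\sqrt{nD(\mu\|\nu)/2}$ differing coordinates on average.
- **Gaussian Hölder [14].** If $g_1,\dots,g_n$ are jointly Gaussian standard vectors with joint covariance $\preceq\gamma I$, then $\mathbb E\prod_j\psi_j(g_j)\le\prod_j(\mathbb E\,\psi_j(g_j)^\gamma)^{1/\gamma}$ for all $\psi_j\ge0$.
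- **Gaussian concentration.** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $v$ with probability at most $e^{-v^2/2\Lambda^2}$.

We also use a consequence of Markov's inequality. If $X\le O(N)$ always, $B=O(N)$, and $\mathcal O$ is typical, then

$$
\mathbb E[1_{\mathcal O}e^X]\le e^B\quad\Longrightarrow\quad\mathbb EX\le B+o(N). \tag{S1}
$$

**(i) Decoupling.** Consider $n$ configurations $x_v$ indexed by a forest. The roots are independent and uniform. Every other configuration is drawn from its parent by one step of the dynamics, at any specified temperature. Put $g_v=Gx_v$. The *type* $Q$ lists all overlaps and magnetizations $m_v$. There are at most $(N+1)^{n^2}$ types.

For each $Q$, define a law $\mathbb E_Q$ as follows. The vectors $(g_{i,v})_v$ are independent across sites and centred Gaussian, with covariance the overlap matrix of $Q$. Given these vectors, all spins are independent. Roots are uniform, and a child of $v$ responds to the field $g_v+J_0m_v$, with $m_v$ read from $Q$.

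For fixed configurations of type $Q$, the true fields have exactly this Gaussian law. Summing over configurations gives, for every $\Psi\ge0$,

$$
\mathbb E\,\Psi(x,g)=\sum_Q\mathbb E_Q\big[\Psi(x,g)\,1\{\mathrm{type}(x)=Q\}\big]. \tag{S2}
$$

This is a finite-size form of the averaging used in [5, 15].

**(ii) Typical trajectories.** Take finitely many trajectories that are independent given $J$. Under $\mathbb E_Q$, each magnetization and each overlap of distinct configurations is an average of independent signs. Its mean is zero if a root is involved. Otherwise its mean is a Lipschitz function of the parents' overlap and magnetizations, vanishing at zero.

By Hoeffding's inequality, (S2) and induction on time, all these quantities are typically at most $N^{-1/3}$ in absolute value. Concentration under $\mathbb E_Q$ then shows that $\mathcal G$ is typical. It also shows that site averages of Lipschitz functions of a field and the spin it produces converge to their Gaussian values, on any deterministic set of order $N$ sites. In particular, for $x\sim P_b$, typically

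$$
\log P_b(x_t\mid x_{t-1})=-Nh(b)+o(N),\qquad
\log\frac{P_b(x)}{P_\beta(x)}=NT\,d(b,\beta)+o(N). \tag{S3}
$$

## Supplementary Note 2: A soft-covering estimate

Let $x\sim P_b$. Given $x$, draw independent outputs $y_t$ with density $F_t(y_t,x_t)$ relative to a reference law $\nu_t$. We need two cases.

**Case A.** The output is a noisy reading of a balanced map with $k'\le k$ bits, chosen from a list as in Theorem 1. Here $\nu_t$ is uniform and $F_t(y,x)=\prod_j(1+\kappa y_j\phi_j(x))$. Put $R'=c(p)\lim k'/N$.

**Case B.** Let $z_t=0$, or let $z_t=s_{T+1-t}$ with $s\sim P_\beta$ independent of $x$ given $J$. Fix $p'\in[p,1/2)$ and $\kappa'=1-2p'$. The output consists of $k$ independent pairs $(i,y)$. Each pair has

$$
\text{reference law }\ \frac{1+\kappa yz_{i,t}}{2N}
\qquad\text{and density }\ \frac{1+\kappa'yx_{i,t}}{1+\kappa\kappa'\langle z_t,x_t\rangle}.
$$

Put $R'=f\,c(p')$. The choice $z=0$, $p'=p$ is the random scan.

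In Case B, $\langle z_t,x_t\rangle$ is typically $o(1)$, and then $y\ne x_{i,t}$ with probability $p'+o(1)$. In both cases, therefore, $F_t=e^{NR'+o(N)}$ typically. Also $F_t\le p^{-k}$ always.

**Proposition.** *Let $\mu$ be the law of the outputs given $(J,z)$, and let $\nu=\prod_t\nu_t$. In the iterated limit,*

$$
\frac{\mathbb E\,D(\mu\|\nu)}{NT}\le(R'-h(b))_++\varepsilon_0,\qquad\varepsilon_0=Cf^{6/5}\log(1/f).
$$

*Proof.* Set $\ell=\lceil f^{-1/5}\rceil$, $\eta=2\sqrt{f\ell}$ and $\delta=f^{6/5}$.

**(i) Reduction to two replicas.** Split time into blocks $I=\{t_0+1,\dots,t_0+\ell\}$, and let

$$
L_I=\sum_{x'_I}P_b(x'_I\mid x_{t_0})\prod_{t\in I}F_t(y_t,x'_t).
$$

The chain rule, the Markov property and convexity give $\mathbb ED(\mu\|\nu)\le\sum_I\mathbb E\log L_I$. A final incomplete block is negligible as $T\to\infty$.

Call a continuation $x'_I$ of $x_{0:t_0}$ *admissible* if all magnetizations along the whole path are $o(1)$ and, for every $t\in I$,

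$$
P_b(x'_t\mid x'_{t-1})\le e^{-Nh(b)+o(N)},\qquad F_t(y_t,x'_t)\le e^{NR'+o(N)} .
$$

In Case B we also require $\langle z_t,x'_t\rangle=o(1)$. Choose deterministic error terms so that the true continuation is typically admissible, and call this event $\mathcal O$.

Let $\widetilde L_I$ be the part of $L_I$ coming from admissible continuations. The ratio $\widetilde L_I/L_I$ is the posterior probability of $\mathcal O$, so it is typically at least $1/2$. By (S1), it suffices to bound

$$
\mathbb E[1_{\mathcal O}\widetilde L_I]\le\mathbb E\Big[1_{\mathcal A}\prod_{t\in I}V_t\Big],\qquad
V_t=\sum_y\nu_t(y)\widetilde F_t(y,x_t)\widetilde F_t(y,x'_t). \tag{S4}
$$

Here $x$ and $x'$ share their past up to $t_0$ and then evolve independently. The function $\widetilde F_t$ is $F_t$ set to zero above its admissible bound. The event $\mathcal A$ imposes the remaining admissibility conditions on both replicas.

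We always have $V_t\le e^{NR'+o(N)}$. In Case B, summing over each reading also gives $V_t\le e^{k|\langle x_t,x'_t\rangle|+o(N)}$ on $\mathcal A$. Using these two bounds removes $z$ from the calculation. In Case A, we fix one map and later sum over the list. We can now apply (S2) to the tree formed by the two replicas.

**(ii) Separation of the replicas.** An average of $N$ independent signs with common mean $\bar q$ takes a given value $q$ with probability at most

$$
\exp\big[-N(\arcsin q-\arcsin\bar q)^2/4\big].
$$

This follows from the binomial entropy bound. Relative entropy is at least $-2\log$ of the Hellinger affinity, which here equals $\cos\frac12(\arcsin q-\arcsin\bar q)$, and $-2\log\cos v\ge v^2$.

Types in which some overlap deviates by more than $\eta$ on this scale contribute at most $e^{N\ell R'-Nf\ell+o(N)}\le e^{o(N)}$ to (S4). Consider any other type compatible with $\mathcal A$.

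For standard Gaussians $g,g'$ with correlation $q$,

$$
|\mathbb E\tanh(bg)\tanh(bg')|\le|\mathbb E\,\mathrm{sign}(g)\,\mathrm{sign}(g')|=\tfrac2\pi\arcsin|q| .
$$

Indeed, given $|g|$ and $|g'|$, the mean of the product of signs has the sign of $q$.

For a pair of distinct nodes with overlap $q$, write $\alpha=\arcsin|q|$. Then $\alpha\le\eta$ if the pair contains the root. Otherwise,

$$
\alpha\le\arcsin(2\alpha_{\rm parents}/\pi)+2\eta. \tag{S5}
$$

By convexity, $\arcsin(2\alpha/\pi)\le\omega\alpha$ on $[0,\pi/2-1/16]$ for an absolute constant $\omega<1$. Tracing back to the root shows that all overlaps between different times are at most $C\eta$ in absolute value.

Let $\tau$ be the first time in $I$ with $|\langle x_\tau,x'_\tau\rangle|\le1-2\delta$, or $\infty$ if there is none. For equal-time pairs put $v=\pi/2-\alpha$, so that $v\ge2\sqrt\delta$ at time $\tau$. By (S5), the next value of $v$ is at least $\sqrt v-2\eta$. For small $f$, this is at least $2v$ whenever $2\sqrt\delta\le v\le1/16$.

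Once $v\ge1/16$, the contraction by $\omega$ takes over. Hence $|\langle x_t,x'_t\rangle|\le C\eta$ for $t\ge\tau+\ell_0$, where $\ell_0=\lceil C\log(1/f)\rceil$.

**(iii) Summing the contributions.** Under $\mathbb E_Q$, spins at different times are independent given the fields. We treat three ranges of time.

For $t<\tau$, the configuration $x'_t$ lies within Hamming distance $\delta N$ of $\pm x_t$. There are at most $2e^{NH(\delta)}$ choices, each with admissible probability at most $e^{-Nh(b)+o(N)}$. Whatever the fields, this time contributes at most $e^{N(R'-h(b)+H(\delta))+o(N)}$.

For $\tau\le t\le\tau+\ell_0$, each time contributes at most $e^{NR'+o(N)}$.

For $t>\tau+\ell_0$, the total contribution in Case B is at most $e^{Ck\ell\eta+o(N)}$. In Case A, fix the outputs and put $\psi(g)=\mathbb E_Q[\widetilde F_t(y_t,x_t)\mid g_{t-1}=g]$, and similarly for $x'$. Balance means that $F_t(y,\cdot)$ has mean one under the uniform law, for every $y$. Under $\mathbb E_Q$, the spins of $x_t$ are independent with bias $o(1)$. Thus

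$$
\mathbb E\psi\le e^{o(N)},\qquad 0\le\psi\le e^{NR'+o(N)} .
$$

The at most $2\ell$ parent fields in this range have joint covariance $\preceq\gamma I$, with $\gamma=1+C\ell\eta$. Gaussian Hölder bounds their total contribution by $e^{2\ell(\gamma-1)NR'+o(N)}$, uniformly in the outputs.

Multiply the three contributions and sum over types and over the list. The logarithm of (S4), divided by $N\ell$, is at most

$$
(R'-h(b))_++H(\delta)+\frac{Cf\log(1/f)}{\ell}+Cf\ell\eta+o(1).
$$

The three error terms sum to at most $\varepsilon_0$. ∎

## Supplementary Note 3: Upper bounds on the observed entropy production

Let $L$ be the density of $\mathbb P_J$ relative to the uniform law on records:

$$
L(y)=\sum_xP_\beta(x)F(y,x).
$$

Here $F$ is a product of $kT$ factors, equal to $1+\kappa$ when a reading agrees with $x$ and $1-\kappa$ otherwise. Consequently $|\log L|=O(N)$, and changing one reading changes $\log L$ by at most $\lambda$. The uniform law is invariant under reversal, so

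$$
NT\,\sigma_{\rm obs}=\mathbb E\log L(Y)-\mathbb E\log L(Y^{\rm rev}). \tag{S6}
$$

The same statements hold for the density $L^\circ$ of the conditioned dynamics. Conditioning changes the law of $(J,Y)$ by $o(1)$ in total variation, so we may take all expectations under the original law. Moreover, $L^\circ\le2L$, and $\log(L^\circ/L)$ has nonnegative mean under the conditioned law. The first term of (S6) is therefore the same for both dynamics, up to $o(N)$.

**(i) Proof of Theorem 1.** Let $k'=\min\{k,\lfloor Nh/c(p)\rfloor\}$. The first $k'$ outputs of $\phi$ form a balanced map with $R'\le h$. Apply the Proposition and the transport inequality to these bits. Couple the remaining bits to independent uniform ones. This couples $Y$, given $J$, to a uniform record. The mean number of differences, divided by $NT$, is in the limit at most

$$
\sqrt{f\varepsilon_0/2}+\frac{(R-h)_+}{2c(p)} .
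$$

The function $\log L(y)-\log L(y^{\rm rev})$ has mean zero under the uniform law and changes by at most $2\lambda$ per bit. Multiplying the last display by $2\lambda$ proves the theorem. ∎

**(ii) The reversed record of the scan.** Choose any $b>0$ and $p'\in[p,1/2)$ with $f\,c(p')\le h(b)$. Put $K'=d(b,\beta)+fD(p'\|p)$. We claim that

$$
\frac{\mathbb E\log L(Y^{\rm rev})}{NT}\ge-K'-\lambda\sqrt{f\varepsilon_0/2}, \tag{S7}
$$

and that the same holds for $L^\circ$.

Use Case B with $z_t=s_{T+1-t}$. Given $(J,s)$, the reference law $\nu$ is exactly the law of $Y^{\rm rev}$. The law $\mu$ favours sites and signs that agree with an independent trajectory $x\sim P_b$. By the Proposition and the transport inequality, replacing $\nu$ by $\mu$ changes the left side of (S7) by at most $\lambda\sqrt{f\varepsilon_0/2}$.

Write $F'=\prod_tF_t$ for the density in Case B. By (S3) and the law of large numbers for the readings, the event

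$$
\mathcal E=\big\{x\in\mathcal G,\ \ P_\beta(x)F(y,x)\ge e^{-NTK'-o(N)}P_b(x)F'(y,x)\big\}
$$

is typical for the jointly generated pair $(x,y)$. Summing over $x$ gives

$$
\sum_{x\in\mathcal G}P_\beta(x)F(y,x)\ge e^{-NTK'-o(N)}\,\frac{\mu(y)}{\nu(y)}\,\Pr(\mathcal E\mid J,s,y).
$$

Under $\mu$, the ratio $\mu(y)/\nu(y)$ is at least $1/N$ with probability at least $1-1/N$. The last factor is typically at least $1/2$. Both $L$ and $L^\circ$ dominate the left side, and their logarithms are $O(N)$. This proves (S7).

**(iii) Upper bounds in Theorem 2.** The Proposition with $z=0$, $b=\beta$ and $p'=p$ bounds the first term of (S6) by $NT[(R-h)_++\varepsilon_0]$. In (S7), take $(b,p')=(\beta,p)$ if $R\le h$, and $(\theta\beta,p_\theta)$ otherwise. Then $K'=K$, and both upper bounds follow.

For the upper bound in (1) when $R>h$, take instead $p'=p$ and choose $b$ with $h(b)=R$. Then $K'/h\to(r-1)^2/2$. ∎

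## Supplementary Note 4: Lower bounds on the observed entropy production

The following lemma makes no typicality assumption about $x$, which may be frozen, periodic, or a shifted copy of $s$.

**Lemma.** *Let $s\sim P_\beta$ and $x\sim P_b$ be independent given $J$. Let $M\ge3$ be odd, $\beta\ge M^4$ and $T\ge M^2$. Let $A$ be a deterministic set of order $N$ sites. There are an absolute constant $C$ and a typical event $\mathcal O$, depending only on $(J,s)$, such that*

$$
\Pr\Big(\mathcal O,\ \sum_{t=1}^T|\langle x_t,s_{T+1-t}\rangle_A|>\frac{CT}{\sqrt M}\Big)\le\exp\Big[-\frac{|A|T}{4M^{12}}+o(N)\Big].
$$

*Proof.* Put $\zeta=M^{-4}$, $g_t=Gs_t$ and $\chi(v)=\max\{-1,\min\{1,v/\zeta\}\}$. Throughout, $S$ denotes either $A$ or the set of all sites.

Let $\mathcal O$ be the event that the overlap matrix of $s$ is $\preceq2I$ and that

$$
\|s_{t+1}-\chi(g_t)\|_S^2\le C\zeta
$$

for all $t<T$ and both choices of $S$. This event is typical by Note 1. Indeed, a Gaussian field lies in $[-\zeta,\zeta]$ with probability at most $\zeta$, and a spin opposes its field with probability at most $C/\beta$.

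For sets of times $U,W$, define

$$
\Phi_S(U,W)=\Big(\sum_{t\in W}\|\Pi^S_U\,s_t\|_S^2\Big)^{1/2}.
$$

Here all vectors are restricted to $S$, and $\Pi_U^S$ projects onto the span of $\{x_u:u\in U\}$.

**(i) One step barely increases the projection.** Let $U,W\subset\{0,\dots,T-1\}$. We show that on $\mathcal O$,

$$
\Phi_S(U+1,W+1)\le\Phi(U,W)+C\sqrt{\zeta T}, \tag{S8}
$$

except with probability $\exp[-|S|T\zeta^3/4+o(N)]$.

By (S2), we may work under $\mathbb E_Q$ for a type compatible with $\mathcal O$. Let $\mathcal H$ be generated by the fields of $x_u$ and the configurations $x_{u+1}$, for $u\in U$. The projection $\Pi^S_{U+1}$ is $\mathcal H$-measurable. Put

$$
\bar g_t=\mathbb E_Q[g_t\mid\mathcal H],\qquad\bar\chi_t=\mathbb E_Q[\chi(g_t)\mid\mathcal H].
$$

Gaussian regression shows that each coordinate of $\bar g_t$ has variance $\rho_t^2=\|\Pi_Us_t\|^2$, a number determined by $Q$. At each site, both $(\bar g_t)_t$ and $(g_t-\bar g_t)_t$ have covariance $\preceq2I$, and the latter is independent of $\mathcal H$.

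Each $\bar\chi_{i,t}$ is a $1/\zeta$-Lipschitz function of $\bar g_{i,t}$. Since $\chi$ is odd and bounded by one, its Hermite expansion gives $\mathbb E_Q\bar\chi_{i,t}^2\le\rho_t^2$. Define

$$
X_1^2=\sum_{t\in W}\|\bar\chi_t\|_S^2,\qquad
X_2^2=\sum_{t\in W}\big\|\Pi^S_{U+1}(\chi(g_t)-\bar\chi_t)\big\|_S^2 .
$$

Then $\mathbb E_QX_1\le\Phi(U,W)$. Given $\mathcal H$, the coordinates of $\chi(g_t)-\bar\chi_t$ are independent and centred, with variance at most one. Hence $\mathbb E_Q[X_2^2\mid\mathcal H]\le T^2/|S|=o(1)$.

Both $X_1$, and $X_2$ given $\mathcal H$, are $\zeta^{-1}\sqrt{2/|S|}$-Lipschitz functions of standard Gaussians. Each exceeds its mean by $\sqrt{\zeta T}$ with probability at most $e^{-|S|T\zeta^3/4}$. On $\mathcal O$, the triangle inequality bounds the left side of (S8) by $X_1+X_2+C\sqrt{\zeta T}$. This proves (S8).

**(ii) Counting dimensions.** For each residue $n$ modulo $M$, let

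$$
U_n=\{u\equiv n:\ M\le u\le T+1-M\},\qquad W_n=T+1-U_n .
$$

Shift both sets back by $j\in\{1,\dots,M\}$. Their residues become $(n-j,\ T+1-n-j)$. Because $M$ is odd, every pair of residues occurs exactly once as $(n,j)$ varies.

On $\mathcal O$, any orthogonal projection $\Pi$ satisfies $\sum_t\|\Pi s_t\|^2\le2\,\mathrm{rank}\,\Pi$. The spans of the $M$ residue classes of $x$ have total dimension at most $T+1$. Therefore

$$
\sum_{j=1}^M\sum_n\Phi(U_n-j,W_n-j)^2\le2(T+1).
$$

Choose $j$ for which the inner sum is at most $2(T+1)/M$. Apply (S8) $j$ times, using $S=A$ in the last step only. The number of instances of (S8) that may be needed does not depend on $N$, so a union bound covers them all. We obtain

$$
\sum_n\Phi_A(U_n,W_n)^2\le\frac{4(T+1)}M+CM^3\zeta T\le\frac{CT}M .
$$

For $u\in U_n$, we have $|\langle x_u,s_{T+1-u}\rangle_A|\le\|\Pi^A_{U_n}s_{T+1-u}\|_A$. At most $2M\le2T/M$ times were omitted. Cauchy–Schwarz completes the proof. ∎

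### The unconditioned scan

Keeping only the true trajectory in the sum defining $L(Y)$ gives, for either kind of observer,

$$
\mathbb E\log L(Y)\ge NT(R-h)-N\log2-o(N). \tag{S9}
$$

If $R\le h$, both lower bounds in Theorem 2 follow from nonnegativity of relative entropy. Suppose $R>h$. Then $\beta\ge1/(Cf)$ for small $f$. Let $M$ be the largest odd integer at most $f^{-1/13}$, so that $\beta\ge M^4$ and $1/(4M^{12})\ge f$.

Write $q_t=\langle x_t,s_{T+1-t}\rangle$. Apply the Lemma with $A$ the set of all sites. For every $b$ and every $w\in[0,1]$,

$$
\mathbb E\Big[1_{\mathcal O}\prod_t(1+wq_t)^k\Big]\le e^{CwkT/\sqrt M}+e^{kT-NT/(4M^{12})+o(N)}\le e^{CwkT/\sqrt M+o(N)} . \tag{S10}
$$

Averaging $L(Y^{\rm rev})$ over the scanned sites and read-out errors shows that $\mathbb E[1_{\mathcal O}L(Y^{\rm rev})]$ equals the left side of (S10), with $b=\beta$ and $w=\kappa^2$. Equations (S1), (S6) and (S9) now give

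$$
\sigma_{\rm obs}\ge R-h-Cf^{27/26}.
$$

This also proves the lower bound in (1).

### The conditioned scan

For a two-point law $\pi$ and its tilt $\pi_\theta\propto\pi^\theta$,

$$
\log\textstyle\sum\pi^\theta=(1-\theta)H(\pi_\theta)-\theta D(\pi_\theta\|\pi).
$$

Apply this identity to each spin update. As a function of the field, the left side is Lipschitz. For $x\in\mathcal G$, it follows that

$$
P_\beta(x)^\theta\le2^NP_{\theta\beta}(x)\exp\big\{NT[(1-\theta)h(\theta\beta)-\theta d(\theta\beta,\beta)]+o(N)\big\}.
$$

Apply the identity also to each reading. With $\kappa_\theta=1-2p_\theta$,

$$
(1\pm\kappa)^\theta=(1\pm\kappa_\theta)\exp[-(1-\theta)c(p_\theta)-\theta D(p_\theta\|p)] .
$$

Since $h(\theta\beta)=f\,c(p_\theta)$, the exponential factors combine to $e^{-\theta NTK+o(N)}$.

Add the typical event $P_\beta(\mathcal G)\ge1/2$ to $\mathcal O$. On this event, $L^\circ\le2\sum_{x\in\mathcal G}P_\beta(x)F(\cdot,x)$. Use subadditivity of $v\mapsto v^\theta$, and then (S10) with $b=\theta\beta$ and $w=\kappa\kappa_\theta$:

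$$
\mathbb E\big[1_{\mathcal O}L^\circ(Y^{\rm rev})^\theta\big]\le2^N\exp\big[-\theta NTK+C\kappa_\theta kT/\sqrt M+o(N)\big].
$$

Now $\kappa_\theta=\tanh(\theta\lambda/2)\le\theta\lambda/2$. Apply (S1), divide by $\theta NT$, and take the iterated limit. Together with (S6) and (S9), this gives

$$
\sigma^\circ_{\rm obs}\ge R-h+K-Cf^{27/26},
$$

which completes the proof of Theorem 2. ∎

### Fixed electrodes

Let $A$ be the recorded set. Fix an odd $M$ for which the constant in the Lemma satisfies $C/\sqrt M\le1/4$. Put

$$
\kappa_*^2=\min\{\kappa^2,\ 1/(4M^{12})\},\qquad c_*=\kappa_*^2/4 .
$$

We may assume $h<c_*f$, which implies $\beta\ge M^4$ for small $f$.

Adding independent read-out errors commutes with reversal and cannot increase relative entropy. We may therefore replace $\kappa$ by $\kappa_*$. By Pinsker's inequality, the resulting capacity is at least $f\kappa_*^2/2=2c_*f$. Averaging over the errors and applying the Lemma gives

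$$
\mathbb E[1_{\mathcal O}L(Y^{\rm rev})]\le\mathbb E\Big[1_{\mathcal O}\exp\Big(\kappa_*^2k\sum_t\langle x_t,s_{T+1-t}\rangle_A\Big)\Big]\le e^{c_*kT}+e^{o(N)} .
$$

By (S1), (S6) and (S9), $\sigma_{\rm obs}\ge(2c_*f-h)-c_*f=c_*f-h$. This proves Theorem 3. ∎
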